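\documentclass[12pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\la}{\Lambda}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Asymptotic Bounds for Drifting Games,\\
Based on Piecewise Linear Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
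We give a short proof of the theorem of Wang and Kohn that identifies the limiting minimax loss of four drifting games. Their argument applies Taylor expansion to solutions of PDEs and controls several errors in every round. We use instead piecewise linear potentials, for which the one-round inequality has no error term. The upper bounds follow because a convex function lies below its chords. All four lower bounds follow by rounding one coordinate of a vertex of a polytope. The proof is self-contained, and it sharpens the theorem: with $T$ rounds and $N$ chips, our upper and lower bounds differ by $O(T^{-1/2}+\sqrt{T}/N)$.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main theorem of \citet{WK}, which determines the limiting loss of four drifting games as the number of rounds grows. The method is to (a) interpolate a binomial tail linearly, obtaining a potential whose change in one round is bounded by a linear function of the moves; and (b) observe that the player can keep this linear function nonpositive, while the adversary can do almost as well in the other direction.

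A drifting game has two participants, the \emph{player} and the \emph{adversary}. Its data are a number $N$ of chips, a number $T$ of rounds, a set of moves $\Z\subset\R$, a drift $\delta\in[0,1]$, and a loss function $L$. The chips start at the origin of the real line, and a round has two steps:
\begin{itemize}
\item the player picks a probability vector $\p=(p_1,\ldots,p_N)$;
\item knowing $\p$, the adversary picks $\z\in\Z^N$ with $\p\cdot\z\geq\delta$, and chip $i$ moves by $z_i$.
\end{itemize}
If the chips finish at $s_1,\ldots,s_N$, the player pays the adversary $\frac1N\sum_i L(s_i)$. The four versions in question are:
\begin{enumerate}
\item[V1.] $\Z=\{\pm1\}$, $\delta\geq0$, $L(s)=\ind{s\leq0}$;
\item[V2.] $\Z=[-1,1]$, $\delta\geq0$, $L(s)=\ind{s\leq0}$;
\item[V3.] $\Z=\{\pm1\}$, $\delta=0$, $L(s)=\ind{s\leq-R}$, where $R\geq0$;
\item[V4.] $\Z=[-1,1]$, $\delta=0$, $L(s)=\ind{s\leq-R}$, where $R\geq0$.
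\end{enumerate}
As $T$ grows, one holds fixed the number
\begin{equation}\label{eq:gamma}
\gamma=\frac{\delta^2T}{2}\quad\text{(V1 and V2)},\qquad
\gamma=\frac{R^2}{2T}\quad\text{(V3 and V4)}.
\end{equation}

Let us recall the earlier work. \citet{Schapire} defined drifting games and analyzed them through a potential given by dynamic programming. In V1 and V3 this potential is a binomial tail, and it yields the boost-by-majority algorithm of \citet{Freund} and the binomial weights algorithm of \citet{CFHW}. Schapire's matching adversary comes from the probabilistic method. \citet{MS} found the optimal potential for V4, and gave a balancing argument for the adversary that needs fewer chips.

Game V2 was settled by \citet{WK}, who treated all four games using solutions of PDEs. They shift such a solution to avoid its singularity, bound its derivatives, and sum the errors of a Taylor expansion over the rounds. When $\Z=[-1,1]$ their potential has a corner, and chips that cross it need a separate estimate. Their lower bounds use the probabilistic method for V1 and the balancing argument for the other games. Without any of these steps, we prove the following.

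\begin{theorem}\label{thm:main}
Fix $\gamma\geq0$. Let $\kappa=1$ for V1 and V3, and let $\kappa=2$ for V2 and V4. For every $N$ and $T$, there is a potential-based player strategy that guarantees
\[
\frac1N\sum_{i=1}^N L(s_i)\leq\frac{\kappa}{\sqrt\pi}\int_{\sqrt\gamma}^\infty e^{-x^2}dx+O(T^{-1/2})
\]
against every adversary, and there is an adversary strategy that guarantees
\[
\frac1N\sum_{i=1}^N L(s_i)\geq\frac{\kappa}{\sqrt\pi}\int_{\sqrt\gamma}^\infty e^{-x^2}dx-O\Bigl(T^{-1/2}+\frac{\sqrt T}{N}\Bigr)
\]
against every player. The implied constants depend only on $\gamma$.
\end{theorem}

Theorem 1 of \citet{WK} has the same leading terms. For each $\theta\in(0,\frac23)$ its errors are $O(T^{-\theta/4})$, or $O(T^{-\theta/2})$ in the upper bounds for V2 and V4. Its lower bounds are proved for $N\geq T^{(2+\theta)/4}$ in V2--V4, and for $N$ at least of order $T^{2+\theta/2}\log T$ in V1. Since $N\geq T^{(2+\theta)/4}$ gives $\sqrt T/N\leq T^{-\theta/4}$, Theorem \ref{thm:main} contains all of these statements, and shows that the smaller number of chips suffices in V1 too.

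The potentials themselves are not new. For V1 and V3 ours interpolates the binomial potential just mentioned. For V2 and V4 it is a truncated binomial tail, as in \citet{MS}. The same interpolated function was used by \citet{Bentkus} to bound the tails of martingales with bounded differences; see also \citet{Dz} and \citet{Kato}. In V2 we take from \citet{WK} the subtraction of the drift and the adversary's three moves. Our rounding lemma is the basic fact about the fractional knapsack problem \citep{Dantzig}. Our Gaussian estimate is the standard zero-bias argument in Stein's method \citep{Stein,GR,CGS}; for another use of that method in online learning see \citet{ZR}. We prove all of these facts in the form we need.

Our contribution is the shorter route through them, which rests on three observations.
\begin{enumerate}
\item[(i)] Knapsack rounding works for every drift, so it replaces both the probabilistic method and the balancing argument.
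\item[(ii)] Before truncation, the potential is convex up to one full step beyond the corner. Chips that cross the corner therefore need no separate estimate.
\item[(iii)] A linear change of variables turns every legal move in V2 into a legal move in V4. Thus the upper bound for V2 needs no analysis of its own.
\end{enumerate}

Section \ref{sec:ideas} introduces the basic potential and the identity behind all the bounds. Sections \ref{sec:binary} and \ref{sec:interval} specify the potentials for $\Z=\{\pm1\}$ and $\Z=[-1,1]$. Appendices \ref{app:binary} and \ref{app:interval} state and prove the corresponding bounds, which together make up Theorem \ref{thm:main}.

\section{The Main Ideas}\label{sec:ideas}

We first put the four games in a common form. We then derive the one-round identity, explain how each side uses it, and fix some notation.

\subsection{A Common Form for the Four Games}

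We write $L(s)=\ind{s\leq-R}$ in all cases, with $R=0$ in V1 and V2. Then \eqref{eq:gamma} says that
\[
\rho:=R+\delta T=\sqrt{2\gamma T},\qquad\text{and so}\qquad \delta^2T\leq\delta\rho\leq2\gamma .
\]
The loss lies in $[0,1]$, so Theorem \ref{thm:main} is trivial for $T<8\gamma$. We may therefore assume $\delta\leq\frac12$.

As in \citet{WK}, the rounds are numbered $t=-T,\ldots,-1$. The vector of positions at time $t$ is $\s_t$, so $\s_{-T}=\zero$ and the loss is evaluated at $\s_0$.

\subsection{The Role of the Chord}

Let $X_1,X_2,\ldots$ be independent signs with mean $\delta$, and put $S_n=X_1+\cdots+X_n$. Let $U$ be uniform on $[-1,1]$ and independent of the signs. For real $x$ and integer $t$, define
\begin{align*}
g_\delta(x,t)&=\Pr[\,x+S_{|t|}+U\leq0\,] && (t\leq0),\\
w_\delta(x,t)&=\tfrac12\bigl(g_\delta(x-1,t+1)-g_\delta(x+1,t+1)\bigr) && (t\leq-1).
\end{align*}
The effect of $U$ is to interpolate the binomial tail linearly. Since $g_\delta$ is nonincreasing in $x$, we have $w_\delta\geq0$.

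Conditioning on one sign gives
\[
g_\delta(x,t)=\tfrac{1+\delta}{2}\,g_\delta(x+1,t+1)+\tfrac{1-\delta}{2}\,g_\delta(x-1,t+1).
\]
So the chord of $z\mapsto g_\delta(x+z,t+1)$ over $[-1,1]$ has height $g_\delta(x,t)$ at $z=\delta$. Its slope is $-w_\delta(x,t)$, and therefore
\begin{equation}\label{eq:chord}
g_\delta(x+z,t+1)=g_\delta(x,t)-w_\delta(x,t)\,(z-\delta)\qquad\text{for } z=\pm1 .
\end{equation}
This identity takes the place of Taylor expansion.

\subsection{The Role of Rounding}

Fix a constant $c$, and let $\la(\s,t)=\frac1N\sum_i g_\delta(s_i+c,t)$. Its \emph{weights} at $(\s,t)$ are the numbers $w_i=w_\delta(s_i+c,t)$. They form a discrete version of the negative gradient. Averaging \eqref{eq:chord} over the chips gives
\begin{equation}\label{eq:increment}
\la(\s+\z,t+1)-\la(\s,t)=-\frac1N\,\w\cdot(\z-\delta\one)\qquad\text{for }\z\in\{\pm1\}^N .
\end{equation}

The player makes the right side nonpositive by taking $\p$ proportional to $\w$. The adversary would like to make it zero by playing $\z=\delta\one$, but this is not a vector of signs. We shall see that a point at least as good lies on an edge of the cube $[-1,1]^N$. Only one coordinate of that point has to be rounded. This costs at most $\frac2N\max_i w_i$, and the costs of all the rounds add up to $O(\sqrt T/N)$.

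\subsection{Notation}

Vectors are in boldface, and $\one=(1,\ldots,1)$. For $\w$ with nonnegative entries, $\p\sim\w$ means that $\p=\w/\sum_i w_i$, with $\p$ uniform if $\w=\zero$. In either case $\w$ is a nonnegative multiple of $\p$. Constants in $O(\cdot)$ depend only on $\gamma$. We write $\Phi$ for the standard normal distribution function, so that
\[
\Phi(-\sqrt{2\gamma})=\frac1{\sqrt\pi}\int_{\sqrt\gamma}^\infty e^{-x^2}dx .
\]

\section{Games V1 and V3}\label{sec:binary}

For $\Z=\{\pm1\}$ it remains only to choose $c$. The function $g_\delta(x,0)$ equals $1$ for $x\leq-1$ and $0$ for $x\geq1$. Hence
\begin{equation}\label{eq:final}
g_\delta(s+R+1,0)\leq L(s)\leq g_\delta(s+R-1,0).
\end{equation}
Accordingly, the potentials for the player and the adversary are
\[
\la_U(\s,t)=\frac1N\sum_{i=1}^N g_\delta(s_i+R-1,t),\qquad
\la_L(\s,t)=\frac1N\sum_{i=1}^N g_\delta(s_i+R+1,t).
\]
They give Theorems \ref{thm:upper1} and \ref{thm:lower1} in Appendix \ref{app:binary}.

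\section{Games V2 and V4}\label{sec:interval}

\subsection{Additional Ideas in Games V2 and V4}

Suppose first that $\delta=0$. The adversary can now hold a chip still once it reaches $-R$, and the reflection principle suggests doubling the potential. By symmetry $g_0(0,t)=\frac12$, so we define
\[
\tilde g(x,t)=\min\{1,\,2g_0(x,t)\}=
\begin{cases}2g_0(x,t)&x\geq0\\ 1&x\leq0,\end{cases}
\qquad
\tilde w(x,t)=\begin{cases}2w_0(x,t)&x>0\\ 0&x\leq0.\end{cases}
\]
The function $g_0$ is convex for $x\geq-1$, a range that contains every point within one step of a positive $x$. This extends \eqref{eq:chord}, as an inequality for $\tilde g$, to all moves in $[-1,1]$ (Lemma \ref{lem:convex}).

The same function $\tilde g$ serves when $\delta>0$, because
\[
[-(1-\delta),\,1-\delta]\ \subset\ [-1,1]-\delta\ \subset\ [-(1+\delta),\,1+\delta].
\]
Once the drift is subtracted, V2 thus lies between two rescaled copies of V4. The player prepares for the larger interval, and the adversary uses only the smaller one.

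\subsection{Potentials}

To a chip at position $s$ at time $t$ we assign the coordinates
\[
x_U(s,t)=\frac{s+R-\delta t}{1+\delta},\qquad
x_L(s,t)=\frac{s+R-\delta t}{1-\delta}+\beta,
\]
where $\beta\in[0,1)$ is chosen to make $x_L(0,-T)$ an integer. In a round in which the chip moves by $z$, these coordinates change by $(z-\delta)/(1+\delta)$ and $(z-\delta)/(1-\delta)$ respectively. Their initial values $\rho/(1+\delta)$ and $\rho/(1-\delta)+\beta$ are nonnegative. Since $\delta\rho\leq2\gamma$ and $\delta\leq\frac12$,
\begin{equation}\label{eq:start}
x_U(0,-T)=\rho+O(1),\qquad x_L(0,-T)=\rho+O(1).
\end{equation}
The potentials are
\[
\tilde\la_U(\s,t)=\frac1N\sum_{i=1}^N\tilde g\bigl(x_U(s_i,t),t\bigr),\qquad
\tilde\la_L(\s,t)=\frac1N\sum_{i=1}^N\tilde g\bigl(x_L(s_i,t),t\bigr).
\]
They give Theorems \ref{thm:upper2} and \ref{thm:lower2} in Appendix \ref{app:interval}.

\subsection{Application to Continuous Boosting}

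Consider boosting on $N$ examples with labels $\ell_i\in\{\pm1\}$. Given $\p$, the weak learner may return any predictions $h_i\in[-1,1]$ with $\sum_i p_i\ell_ih_i\geq\delta$. The final classifier is the sign of the sum of the $T$ predictions, with ties counted as errors. As noted by \citet{Schapire} and \citet{WK}, the substitution $z_i=\ell_ih_i$ turns this into V2, and the training error into the loss. By Theorem \ref{thm:main}, the minimax training error is $2\Phi(-\sqrt{2\gamma})+O(T^{-1/2}+\sqrt T/N)$.

\section{Conclusions}

The limiting loss of all four games follows from the chord identity \eqref{eq:chord}, the rounding of one coordinate, and the unimodality and Gaussian approximation of the binomial distribution. The player's potential never increases, so no error accumulates over the rounds. The only error that accumulates for the adversary comes from rounding, and it tends to zero as soon as $N/\sqrt T\to\infty$.

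\begin{thebibliography}{99}

\bibitem[Bentkus(2001)]{Bentkus}
V.~Bentkus. An inequality for large deviation probabilities of sums of bounded i.i.d.\ random variables. \emph{Lithuanian Mathematical Journal}, 41(2):112--119, 2001.

\bibitem[Cesa-Bianchi et~al.(1996)]{CFHW}
N.~Cesa-Bianchi, Y.~Freund, D.~P. Helmbold, and M.~K. Warmuth. On-line prediction and conversion strategies. \emph{Machine Learning}, 25:71--110, 1996.

\bibitem[Chen et~al.(2011)]{CGS}
L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[Dantzig(1957)]{Dantzig}
G.~B. Dantzig. Discrete-variable extremum problems. \emph{Operations Research}, 5(2):266--288, 1957.

\bibitem[Dzindzalieta(2013)]{Dz}
D.~Dzindzalieta. Random walks maximizing the probability to visit an interval. arXiv:1305.6735, 2013.

\bibitem[Freund(1995)]{Freund}
Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121(2):256--285, 1995.

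\bibitem[Goldstein and Reinert(1997)]{GR}
L.~Goldstein and G.~Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Annals of Applied Probability}, 7(4):935--952, 1997.

\bibitem[Kato(2019)]{Kato}
G.~Kato. A tight bound of tail probabilities for a discrete-time martingale with uniformly bounded jumps. arXiv:1905.06003, 2019.

\bibitem[Mukherjee and Schapire(2010)]{MS}
I.~Mukherjee and R.~E. Schapire. Learning with continuous experts using drifting games. \emph{Theoretical Computer Science}, 411:2670--2683, 2010.

\bibitem[Schapire(2001)]{Schapire}
R.~E. Schapire. Drifting games. \emph{Machine Learning}, 43:265--291, 2001.

\bibitem[Stein(1972)]{Stein}
C.~Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, volume~2, pages 583--602, 1972.

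\bibitem[Wang and Kohn(2022)]{WK}
Z.~Wang and R.~V. Kohn. A new approach to drifting games, based on asymptotically optimal potentials. arXiv:2207.11405, 2022.

\bibitem[Zhang and Ramdas(2026)]{ZR}
Z.~Zhang and A.~Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545, 2026.

\end{thebibliography}

\appendix

\section{Theorems and Proofs for V1 and V3}\label{app:binary}

We begin by estimating the potential and its weights. Up to the constants, the next lemma is a consequence of the Berry--Esseen theorem for coin tossing. The term $U$ makes a direct proof short, so we include one.

\begin{lemma}\label{lem:gauss}
Let $0\leq\delta\leq\frac12$ and $t\leq0$, and put $n=|t|+1$ and $\sigma=\sqrt{n(1-\delta^2)}$. For every $x$,
\[
\Bigl|\,g_\delta(x,t)-\Phi\Bigl(-\frac{x+n\delta}{\sigma}\Bigr)\Bigr|\leq\frac8\sigma .
\]
Moreover, $w_\delta(x,t)\leq10/\sqrt{|t|}$ for $t\leq-1$.
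\end{lemma}

\begin{proof}
Put
\[
a=-\frac{x+n\delta}{\sigma},\qquad W=\frac{S_{n-1}+X_n-n\delta}{\sigma},\qquad W^*=\frac{S_{n-1}+U-n\delta}{\sigma}.
\]
Then $g_\delta(x,t)=\Pr[W^*\leq a]$, $\E W^2=1$, and $|W-W^*|\leq2/\sigma$. The function
\[
h(y)=e^{y^2/2}\int_{-\infty}^y\bigl(\ind{v\leq a}-\Phi(a)\bigr)e^{-v^2/2}\,dv
\]
is continuous and satisfies $h'(y)-yh(y)=\ind{y\leq a}-\Phi(a)$ for $y\neq a$. The integrand has integral zero over $\R$, so
\[
|h(y)|\leq e^{y^2/2}\int_{|y|}^\infty e^{-v^2/2}\,dv=\int_0^\infty e^{-|y|u-u^2/2}\,du\leq\min\{2,\,1/|y|\}.
\]
Hence $|h|\leq2$ and $|h'|\leq2$.

For any Lipschitz function $k$ we have
\[
\E[(X_n-\delta)k(X_n)]=\tfrac{1-\delta^2}{2}\bigl(k(1)-k(-1)\bigr)=(1-\delta^2)\,\E k'(U).
\]
Using the symmetry among $X_1,\ldots,X_n$, and then this formula with $S_{n-1}$ held fixed, we get $\E[Wh(W)]=\frac n\sigma\E[(X_n-\delta)h(W)]=\E h'(W^*)$. Therefore
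\begin{align*}
\Pr[W^*\leq a]-\Phi(a)&=\E\bigl[h'(W^*)-W^*h(W^*)\bigr]\\
&=\E\bigl[W\bigl(h(W)-h(W^*)\bigr)+(W-W^*)h(W^*)\bigr],
\end{align*}
which is at most $(2\E|W|+2)\cdot2/\sigma\leq8/\sigma$ in absolute value.

For the last claim, apply this estimate at the points $(x\pm1,t+1)$, for which $\sigma\geq\frac12\sqrt{3|t|}$. Since $0\leq\Phi'\leq\frac12$, we get $2w_\delta(x,t)\leq17/\sigma\leq20/\sqrt{|t|}$.
\end{proof}

In particular, whenever $c=O(1)$,
\begin{equation}\label{eq:value}
g_\delta(R+c,-T)\ \text{ and }\ g_0(\rho+c,-T)\ \text{ are both }\ \Phi(-\sqrt{2\gamma})+O(T^{-1/2}).
\end{equation}
Indeed, as $\delta^2T\leq2\gamma$, the argument of $\Phi$ in the lemma is in both cases
$-(\rho+O(1))/\sqrt{T+O(1)}=-\sqrt{2\gamma}+O(T^{-1/2})$.

The upper bound is now immediate.

\begin{theorem}\label{thm:upper1}
In V1 and V3, let the player choose $\p\sim\w$ in each round, where $\w$ is the vector of weights of $\la_U$ at $(\s_t,t)$. Then, against every adversary,
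\[
\frac1N\sum_{i=1}^N L(s_{0,i})\leq\Phi(-\sqrt{2\gamma})+O(T^{-1/2}).
\]
\end{theorem}

\begin{proof}
A legal move satisfies $\p\cdot(\z-\delta\one)\geq0$, and hence $\w\cdot(\z-\delta\one)\geq0$. By \eqref{eq:increment}, $\la_U$ never increases. By \eqref{eq:final}, the loss is at most
\[
\la_U(\s_0,0)\leq\la_U(\zero,-T)=g_\delta(R-1,-T).
\]
Now apply \eqref{eq:value}.
\end{proof}

The next lemma supplies the adversary's move in all four games.

\begin{lemma}\label{lem:round}
Let $m\geq1$, let $\p,\w\in[0,\infty)^m$, and let $\delta\in[0,1]$. There is $\z\in\{\pm1\}^m$ such that
\[
\p\cdot(\z-\delta\one)\geq0\qquad\text{and}\qquad\w\cdot(\z-\delta\one)\leq2\max_i w_i .
\]
\end{lemma}

\begin{proof}
The polytope $K=\{\bu\in[-1,1]^m:\ \w\cdot(\bu-\delta\one)=0\}$ contains $\delta\one$. A linear function attains its maximum over $K$ at a vertex, so some vertex $\bu$ has $\p\cdot(\bu-\delta\one)\geq0$.

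At most one coordinate of $\bu$ lies in $(-1,1)$. For if two did, there would be a nonzero vector $\mathbf v\perp\w$ supported on those two coordinates, and $\bu\pm\varepsilon\mathbf v$ would both lie in $K$ for small $\varepsilon>0$.

Obtain $\z$ by raising this coordinate, if there is one, to $1$. This does not decrease $\p\cdot\bu$, and it increases $\w\cdot\bu$ by at most $2\max_i w_i$.
\end{proof}

\begin{theorem}\label{thm:lower1}
In V1 and V3, there is an adversary strategy such that, against every player,
\[
\frac1N\sum_{i=1}^N L(s_{0,i})\geq\Phi(-\sqrt{2\gamma})-O(T^{-1/2})-\frac{40\sqrt T}{N}.
\]
\end{theorem}

\begin{proof}
In round $t$ the adversary applies Lemma \ref{lem:round} to the player's $\p$ and the weights $\w$ of $\la_L$ at $(\s_t,t)$. The resulting move is legal. By \eqref{eq:increment} and Lemma \ref{lem:gauss}, it lowers $\la_L$ by at most $20/(N\sqrt{|t|})$. Since $\sum_{n=1}^T n^{-1/2}\leq2\sqrt T$, \eqref{eq:final} shows that the loss is at least
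\[
\la_L(\s_0,0)\geq\la_L(\zero,-T)-\frac{40\sqrt T}{N}=g_\delta(R+1,-T)-\frac{40\sqrt T}{N}.
\]
Now apply \eqref{eq:value}.
\end{proof}

\begin{remark}
The order $T^{-1/2}$ in Theorem \ref{thm:main} cannot be improved in general. In V3 with $R=0$ and $T$ even, the final positions are even, so the loss equals $\la_U(\s_0,0)$. The last proof then works with $\la_U$ in place of $\la_L$. As $N\to\infty$, the minimax loss therefore tends to $g_0(-1,-T)=\frac12+2^{-T-1}\binom{T}{T/2}$, which exceeds $\frac12$ by an amount of order $T^{-1/2}$.
\end{remark}

\section{Theorems and Proofs for V2 and V4}\label{app:interval}

We first extend the chord identity to the whole interval of moves.

\begin{lemma}\label{lem:convex}
For all $x\in\R$, $y\in[-1,1]$ and $t\leq-1$,
\[
\tilde g(x+y,t+1)\leq\tilde g(x,t)-\tilde w(x,t)\,y .
\]
Equality holds if $x\leq0$ and $y=0$, and also if $x\geq1$ and $y=\pm1$.
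\end{lemma}

\begin{proof}
If $x\leq0$ the right side is $1$, and the claims are clear. Suppose $x>0$, and put $n=|t+1|$.

By symmetry, $g_0(u,t+1)=\Pr[S_n+U\geq u]$. This is a continuous function of $u$ with slope $-\frac12\Pr[S_n=k]$ on $(k-1,k+1)$, for each integer $k\equiv n\pmod2$. Only the intervals with $k\geq-1$ meet $(-1,\infty)$. For such $k$ we have $\Pr[S_n=k]\geq\Pr[S_n=k+2]$, because binomial coefficients decrease away from the center. So $g_0(\cdot,t+1)$ is convex on $[-1,\infty)$.

In particular it lies below its chord over $[x-1,x+1]$, and \eqref{eq:chord} gives
\[
\tilde g(x+y,t+1)\leq2g_0(x+y,t+1)\leq2g_0(x,t)-2w_0(x,t)\,y=\tilde g(x,t)-\tilde w(x,t)\,y .
\]
The first inequality is an equality when $x+y\geq0$, and the second is an equality when $y=\pm1$.
\end{proof}

The two bounds now follow as they did in Appendix \ref{app:binary}.

\begin{theorem}\label{thm:upper2}
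In V2 and V4, let the player choose $\p\sim\w$ in round $t$, where $w_i=\tilde w(x_U(s_{t,i},t),t)$. Then, against every adversary,
\[
\frac1N\sum_{i=1}^N L(s_{0,i})\leq2\Phi(-\sqrt{2\gamma})+O(T^{-1/2}).
\]
\end{theorem}

\begin{proof}
A legal move $\z$ changes the coordinates $x_U$ of the chips by $\y=(\z-\delta\one)/(1+\delta)\in[-1,1]^N$. We have $\p\cdot\y\geq0$, and hence $\w\cdot\y\geq0$. By Lemma \ref{lem:convex}, $\tilde\la_U$ never increases.

If $s\leq-R$ then $x_U(s,0)\leq0$, so $L(s)\leq\tilde g(x_U(s,0),0)$ for all $s$. The loss is therefore at most
\[
\tilde\la_U(\s_0,0)\leq\tilde\la_U(\zero,-T)=2g_0\bigl(x_U(0,-T),-T\bigr).
\]
Now apply \eqref{eq:start} and \eqref{eq:value}.
\end{proof}

\begin{theorem}\label{thm:lower2}
In V2 and V4, there is an adversary strategy such that, against every player,
\[
\frac1N\sum_{i=1}^N L(s_{0,i})\geq2\Phi(-\sqrt{2\gamma})-O(T^{-1/2})-\frac{80\sqrt T}{N}.
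\]
\end{theorem}

\begin{proof}
In round $t$, write $x_i=x_L(s_{t,i},t)$ and $w_i=\tilde w(x_i,t)$. The adversary sets $y_i=0$ for the chips with $x_i\leq0$. For the remaining chips, if there are any, it takes signs $y_i$ from Lemma \ref{lem:round}, applied with drift $0$ to the corresponding entries of $\p$ and $\w$. By Lemma \ref{lem:gauss},
\[
\p\cdot\y\geq0\qquad\text{and}\qquad\w\cdot\y\leq2\max_i w_i\leq40/\sqrt{|t|}.
\]
It then plays $\z=\delta\one+(1-\delta)\y$. This is legal, since $\z\in[-1,1]^N$ and $\p\cdot\z\geq\delta$.

The move changes $x_i$ by $y_i$. The $x_i$ start as integers, so they remain integers, and every chip falls under one of the equality cases of Lemma \ref{lem:convex}. Thus $\tilde\la_L$ changes by $-\frac1N\w\cdot\y\geq-40/(N\sqrt{|t|})$.

Finally, a chip that ends at $s>-R$ has $x_L(s,0)>0$. Being an integer, $x_L(s,0)$ is then at least $1$, so $\tilde g(x_L(s,0),0)=0$. As $\tilde g\leq1$, the loss is at least
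\[
\tilde\la_L(\s_0,0)\geq\tilde\la_L(\zero,-T)-\frac{80\sqrt T}{N}=2g_0\bigl(x_L(0,-T),-T\bigr)-\frac{80\sqrt T}{N}.
\]
Now apply \eqref{eq:start} and \eqref{eq:value}.
\end{proof}

Theorems \ref{thm:upper1}, \ref{thm:lower1}, \ref{thm:upper2} and \ref{thm:lower2} together prove Theorem \ref{thm:main}.

\end{document}
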